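\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ah}{\hat{\mathbf{a}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
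\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Line-of-Sight Alignment in Correlated Rician MIMO Channels with Rank-1 Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a stochastic form of the Lidskii--Ky Fan inequalities for correlated non-central complex Wishart matrices of any size with rank-$1$ mean of given norm. The expectation of every symmetric convex function of the eigenvalues is largest when the mean lies along the leading eigenvector of the covariance, and smallest when it lies along the least eigenvector. We then compare line-of-sight (LoS) directions in multiple-input multiple-output (MIMO) Rician channels with rank-$1$ mean. With transmit correlation only and at least two receive antennas, the leading eigenvector maximizes the ergodic rate of maximum-ratio-combining (MRC) for every signal-to-noise ratio (SNR) and Rician factor $K$. In the same setting and for all sufficiently large $K$, the MRC outage has a single phase transition: the least eigenvector is exactly optimal below one critical threshold, and the leading eigenvector above it. With Kronecker correlation at both ends and isotropic input, the two least eigenvectors maximize the ergodic mutual information and the two leading eigenvectors minimize it, for every SNR and $K$.
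\end{abstract}

\section{Introduction}
A multiple-input multiple-output (MIMO) link with a line-of-sight (LoS) path and correlated scattering has two sets of preferred directions, those of the LoS path and those of the correlation matrices. Its performance depends on how they are aligned. For maximum-ratio-combining (MRC), this dependence enters through the maximum eigenvalue of a correlated non-central Wishart matrix. Determinantal formulas for the distribution of this eigenvalue are known when the correlation or the mean is absent \cite{kang,mckay07}. When both are present, the series in \cite{dm11,source} cover particular cases and do not reveal which alignment is best.

Dharmawansa, Kahatapitiya, Atapattu and Tellambura \cite{source} studied the alignment for $2\times2$ MIMO-MRC with transmit correlation and rank-$1$ mean. From a Gaussian approximation for large Rician factor $K$, they inferred a phase transition in the outage probability. Below a critical threshold the LoS path should follow the least eigenvector of the correlation matrix, and above it the leading eigenvector. The least eigenvector is also favored by the leading term of the outage at high signal-to-noise ratio (SNR) \cite{nabar,wu}. The mutual information of correlated Rician channels has been studied through bounds \cite{mckay05}, high-SNR expansions \cite{lozano} and large-system approximations \cite{dumont,taricco}. Exact comparison theorems are available for the strength of the mean \cite{hosli,mono} and, in Rayleigh fading, for the amount of correlation \cite{jb}. We know of none for the direction of the mean in a MIMO channel of general size at finite SNR.

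This paper supplies such theorems for a rank-$1$ mean and any number of antennas. Specifically, for correlation at one end, Theorem~\ref{t:convex} identifies the two extremal directions for all symmetric convex functions of the eigenvalues at once. Theorem~\ref{t:max} characterizes the smooth increasing functions of the maximum eigenvalue for which the leading eigenvector is always best. Theorem~\ref{t:outage} orders the outage probabilities in two explicit threshold ranges for every $K$. Theorem~\ref{t:phase} proves the phase transition of \cite{source} for the exact outage, for large finite $K$ and at least two receive antennas. Theorem~\ref{t:mi} solves the alignment problem for the ergodic mutual information with correlation at both ends.

The proofs never compute an eigenvalue distribution. We rotate the mean along a curve chosen so that a reflection symmetry of the matrix variate density fixes the sign of the derivative. Flows that sort eigenvalues are a classical device \cite{brockett}, and our first curve is Moser's solution of the Toda lattice \cite{moser}. Averaging over reflections is familiar from correlation inequalities \cite{ginibre}.

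We write $(\cdot)^\dagger$ for the conjugate transpose, $\Re$ for the real part, and $\be_k$ for the coordinate vectors. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Integrals without a differential are over $\mathbb{C}^{n\times m}$ with Lebesgue measure. Positive constants $c,C$ may change from line to line.

\section{Ordering of the Eigenvalues}
\label{s:rmt}
\begin{defn}
Let $\G$ be $n\times m$ with independent $\mathcal{CN}(0,1)$ entries, let $\bu\in\mathbb{C}^n$ and $\bv\in\mathbb{C}^m$ be unit vectors, and let $\rho>0$ and $\T\succ\mathbf{0}$. Put
\begin{equation}
\X=\sqrt{\rho}\,\bu\bv^\dagger+\G\T^{1/2},\qquad \W=\X^\dagger\X .
\end{equation}
Then $\W$ is a correlated non-central Wishart matrix with rank-$1$ mean. Its nonzero eigenvalues, in decreasing order, form the vector $\bl=(\lambda_1,\dots,\lambda_\ell)$, where $\ell=\min(m,n)$.
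\end{defn}

Let $t_1\ge\dots\ge t_m$ be the eigenvalues of $\T$. In this section, and whenever we discuss outage, we assume $t_1>t_m$, since otherwise $\bv$ is irrelevant. Let $\bv_+$ and $\bv_-$ be unit eigenvectors for $t_1$ and $t_m$. We write $\E_{\bv}$ for expectation with LoS direction $\bv$, and $F(x;\bv)=\Pr(\lambda_1\le x)$.

The law of $\bl$ depends on $\bv$ only through the norms of its projections onto the eigenspaces of $\T$. It does not depend on $\bu$, so we may take $\bu$ uniform on the sphere. With
\[
\Sg=\T^{-1},\qquad \ba=\Sg\bv,\qquad \theta=\bv^\dagger\Sg\bv,
\]
the density of $\X$ is then
\begin{equation}
\label{e:p}
p(\X)=\frac{e^{-\rho\theta-\tr(\Sg\W)}}{\pi^{mn}\det^n(\T)}\,B\!\left(\rho\|\X\ba\|^2\right),
\end{equation}
where $B(s)={}_0F_1(n;s)=\E\, e^{2\sqrt{s}\,\Re u_1}$. Let $p_1>0$ denote \eqref{e:p} with $B'$ in place of $B$. The integral form of $B$ and the identity $B'(s)={}_0F_1(n+1;s)/n$ give
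\begin{equation}
\label{e:B}
\frac{B'}{B}\le\min\Big\{\frac1n,\frac1{\sqrt s}\Big\},\qquad
0\le\frac{\sqrt s\,B''}{B'}\le1,
\end{equation}
and the last ratio tends to $1$ as $s\to\infty$.

\subsection{Two Rotations of the Mean}
Put $\ah=\ba/\|\ba\|$, $\alpha=\ah^\dagger\Sg\ah$ and $\bb=(\alpha\I-\Sg)\ah$, so that $\bb\perp\ah$. The vectors
\begin{equation}
\bd_1=\bv-\ba/\theta,\qquad \bd_2=\Sg\bb
\end{equation}
are both orthogonal to $\bv$. Let $D_i$ be the derivative with respect to $\bv$ in the direction $\bd_i$.

\begin{lem}
\label{l:flow}
Let $J$ be a $C^1$ function on the unit sphere, invariant under the unitary matrices that commute with $\T$. If $D_1J\ge0$ everywhere, or $D_2J\ge0$ everywhere, then $J(\bv_-)\le J(\bv)\le J(\bv_+)$ for all $\bv$.
\end{lem}
\begin{proof}
See Appendix~\ref{a:convex}.
\end{proof}

Now let $J(\bv)=\E_{\bv}\Phi(\A)$, where $\A=\X\X^\dagger$ and $\Phi$ is unitarily invariant and locally Lipschitz, with gradient $\Phi'$ of polynomial growth. Differentiation gives $D_iJ=2\sqrt\rho\,\Re\,\E[\bu^\dagger\Phi'(\A)\X\bd_i]$. The spherical average of $\bu\, e^{2\sqrt\rho\,\Re\bu^\dagger\X\ba}$ is $\sqrt\rho\,B'(\rho\|\X\ba\|^2)\X\ba$. Hence
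\begin{equation}
\label{e:D}
D_iJ=2\rho\,\Re\int p_1\,(\X\ba)^\dagger\Phi'(\A)\X\bd_i .
\end{equation}

\subsection{Convex Functions of the Eigenvalues}
\begin{thm}
\label{t:convex}
For all $m,n,\rho,\T,\bv$ and every symmetric convex function $\phi:(0,\infty)^\ell\to\mathbb{R}$,
\begin{equation}
\E_{\bv_-}\phi(\bl)\le\E_{\bv}\phi(\bl)\le\E_{\bv_+}\phi(\bl),
\end{equation}
where the value $+\infty$ is allowed.
\end{thm}
\begin{proof}
See Appendix~\ref{a:convex}.
\end{proof}

The inequalities of Lidskii and Ky Fan \cite[Ch.~III]{bhatia} give this ordering for the eigenvalues of the deterministic matrix $\E\W=n\T+\rho\bv\bv^\dagger$. Theorem~\ref{t:convex} gives it for the random eigenvalues themselves.

Unlike its deterministic counterpart, the theorem needs rank $1$. Take $m=n=2$, mean $\mathrm{diag}(\sqrt{\rho_1},\sqrt{\rho_2})$ with $\rho_1>\rho_2>0$, and covariance $\epsilon\,\mathrm{diag}(s_1,s_2)$. First-order perturbation gives, for $k=1,2$,
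\[
\E\sum_i|\lambda_i-\rho_k|=\rho_1-\rho_2+2\sqrt{\epsilon\rho_ks_k/\pi}+O(\epsilon).
\]
For small $\epsilon$, exchanging $s_1\ne s_2$ raises one of these expectations and lowers the other. Thus neither alignment dominates.

\subsection{Functions of the Maximum Eigenvalue}
Theorem~\ref{t:convex} covers increasing convex functions of $\lambda_1$. For $n\ge2$, the same ordering holds for a larger class that includes many concave functions.

\begin{thm}
\label{t:max}
Let $\phi\in C^2[0,\infty)$ be nondecreasing, with $\phi''$ of polynomial growth. If
\begin{equation}
\label{e:class}
x\phi''(x)+(n-1)\phi'(x)\ge0\quad\text{for all }x>0,
\end{equation}
then for all $m,\rho,\T,\bv$,
\[
\E_{\bv_-}\phi(\lambda_1)\le\E_{\bv}\phi(\lambda_1)\le\E_{\bv_+}\phi(\lambda_1).
\]
Conversely, if \eqref{e:class} fails at $x=\rho$, then $\E_{\bv_-}\phi(\lambda_1)>\E_{\bv_+}\phi(\lambda_1)$ for the covariance $\epsilon\T$ and all small $\epsilon>0$.
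\end{thm}
\begin{proof}
See Appendix~\ref{a:max}.
\end{proof}

\section{Performance of Correlated Rician MIMO Links}
Consider $m$ transmit and $n$ receive antennas, and the channel
\begin{equation}
\label{e:channel}
\Hm=\sqrt{\frac{mnK}{K+1}}\,\bu\bv^\dagger+\sqrt{\frac1{K+1}}\,\R^{1/2}\G\T^{1/2},
\end{equation}
where $K>0$ and $\R,\T\succ\mathbf{0}$ are the receive and transmit correlation matrices. Until Section~\ref{s:mi} we take $\R=\I$, as in \cite{source}. Then $\sqrt{K+1}\,\Hm=\X$ with $\rho=mnK$. At transmit SNR $\bar\gamma$, MIMO-MRC has output SNR $\gamma=\bar\gamma\lambda_1/(K+1)$.

\begin{cor}
Let $\R=\I$. For every $K$ and $\bar\gamma$:
\begin{enumerate}
\item $\bv_+$ maximizes and $\bv_-$ minimizes $\E\gamma$.
\item The same holds for the ergodic rate $\E\log(1+\gamma)$ if $n\ge2$. The roles are reversed if $n=1$.
\item $\bv_-$ minimizes and $\bv_+$ maximizes the mean square error $\E\tr(\I+\frac{\bar\gamma}{m}\Hm^\dagger\Hm)^{-1}$ of spatial multiplexing with the optimal linear receiver.
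\end{enumerate}
\end{cor}
\begin{proof}
The function $\log(1+cx)$ satisfies \eqref{e:class} when $n\ge2$. The other statements are instances of Theorem~\ref{t:convex}.
\end{proof}

\subsection{Outage Probability}
The outage probability at threshold $\gamma_{\rm th}$ is
\[
\Pr(\gamma\le\gamma_{\rm th})=F(x;\bv),\qquad x=(K+1)\gamma_{\rm th}/\bar\gamma .
\]
Here the best direction depends on the threshold.

\begin{thm}
\label{t:outage}
Let $\R=\I$, and let $m,n,K$ be arbitrary. If
\begin{equation}
\label{e:low}
x\le\max\Big\{\frac{nt_m}{2},\ \frac{\rho\,t_m^2}{4t_1^2}\Big\},
\end{equation}
then
\begin{equation}
\label{e:order}
F(x;\bv_-)\le F(x;\bv)\le F(x;\bv_+)\quad\text{for all }\bv .
\end{equation}
Both inequalities are reversed if
\begin{equation}
\label{e:high}
x\ge t_1\big(\sqrt{\rho/t_m}+\sqrt{mn-n+2}\,\big)^2 .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{a:outage}.
\end{proof}

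With many receive antennas, $\bv_+$ is close to optimal at every threshold. Let $n\ge3$ and $\phi(\lambda)=\max\{0,1-(x/\lambda)^{n-2}\}$. This is a nondecreasing convex function of $-\lambda^{2-n}$, and hence a uniform limit of functions allowed in Theorem~\ref{t:max}. For any $\omega\ge1$, the function $1-\phi$ lies between $1_{\{\lambda\le x\}}$ and $1_{\{\lambda\le\omega x\}}+\omega^{2-n}$. Therefore
\[
F(x;\bv_+)\le\min_{\bv}F(\omega x;\bv)+\omega^{2-n}
\]
for all $x$, $K$, $m$ and $\T$.

Between \eqref{e:low} and \eqref{e:high}, the optimum need not be an extreme eigenvector. Let $n=1$, $m=3$ and $t_1>t_2>t_3$, and let $h$ be the density with Laplace transform $\prod_i(1+st_i)^{-2}$. For the $k$th eigenvector, $\lambda_1$ has transform $e^{-\rho s/(1+st_k)}\prod_i(1+st_i)^{-1}$. The derivative of the outage at $\rho=0$ is therefore $-f_k(x)$, where $f_k=\prod_{i\ne k}(1+t_i\partial_x)h$. Let $x$ maximize the density $h+t_2h'$. As $h$ is the convolution of that density with an exponential one, $h'(x)>0$. At this point $f_1=f_3$ and $f_2-f_1=(t_1-t_2)(1-t_3/t_2)h'>0$. For small $K$, the middle eigenvector thus beats both extreme ones.

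\subsection{The Effect of $K$}
For large $K$ the intermediate range shrinks, and for $n\ge2$ the optimum switches at one threshold.

\begin{thm}
\label{t:phase}
Let $\R=\I$ and fix $m,n,\T$. There are constants $K_0$ and $C_0$ such that the following hold for every $K\ge K_0$.
\begin{enumerate}
\item The ordering \eqref{e:order} holds for all $x\le\rho-C_0$, and its reverse holds for all $x\ge\rho+C_0$.
\item If $n\ge2$, there is a threshold $x_c$ such that $\bv_-$ minimizes $F(x;\cdot)$ for every $x\le x_c$, and $\bv_+$ minimizes it for every $x\ge x_c$. As $K\to\infty$,
\begin{equation}
\label{e:xc}
x_c=\rho+\tr(\T)-\big(n-\tfrac32\big)\sqrt{t_1t_m}+o(1).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{a:phase}.
\end{proof}

For $m=n=2$ and $\tr(\T)=2$, the transition occurs at
\[
\frac{\gamma_{\rm th}}{\bar\gamma}=4-\frac{2+\frac12\sqrt{\det\T}}{K}+o(1/K).
\]
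The limit $4$ is the value found in \cite{source}. The Gaussian limit used there cannot order probabilities that tend to zero. In Theorem~\ref{t:phase}, one $K_0$ serves all thresholds, including those with arbitrarily small outage.

\subsection{Mutual Information with Correlation at Both Ends}
\label{s:mi}
Now let $\R\succ\mathbf{0}$ be arbitrary, and put
\[
\mathcal{I}(\bu,\bv)=\E\log\det\Big(\I+\frac{\bar\gamma}{m}\Hm\Hm^\dagger\Big).
\]
Call the squared moduli of the coordinates of $\bv$ in an eigenbasis of $\T$ the \emph{weights} of $\bv$. Define the weights of $\bu$ likewise from $\R$. By unitary invariance, $\mathcal{I}$ depends on $\bu$ and $\bv$ only through their weights.

\begin{thm}
\label{t:mi}
For the channel \eqref{e:channel} with any $m,n,K,\bar\gamma,\R,\T$, the mutual information $\mathcal{I}$ strictly increases whenever weight of $\bu$ or of $\bv$ is moved from one eigenvalue to a strictly smaller one. Hence $\mathcal{I}$ is maximal exactly when $\bu$ and $\bv$ are least eigenvectors of $\R$ and $\T$, and minimal exactly when they are leading eigenvectors.
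\end{thm}
\begin{proof}
See Appendix~\ref{a:mi}.
\end{proof}

\section{Conclusion}
For a rank-$1$ mean and correlation at one end, the two extreme eigenvectors bound the expectation of every symmetric convex function of the eigenvalues. With at least two antennas at the uncorrelated end, the beamforming rate and the mutual information favor opposite alignments at every SNR, and the outage optimum switches once when $K$ is large. The result for mutual information also holds with correlation at both ends. We have not determined the outage optimum for moderate $K$ between \eqref{e:low} and \eqref{e:high}. We also leave open whether Theorem~\ref{t:convex} holds with correlation at both ends, and whether Theorem~\ref{t:mi} has an analogue for means of higher rank.

\appendices

\section{Proofs of Lemma \ref{l:flow} and Theorem \ref{t:convex}}
\label{a:convex}
For the lemma, let $w_i$ be the weights of $\bv$ and let $\sigma_i=1/t_i$. By continuity we may assume that all $w_i>0$. Along the flow $\dot\bv=\theta\bd_1$ we have $\dot w_i=2(\theta-\sigma_i)w_i$. Along $\dot\bv=\|\ba\|\bd_2$ we have $\dot w_i=2\sigma_i^2(\alpha-\sigma_i)w_i$. Thus
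\[
\log w_i-\log w_j\quad\text{and}\quad t_i^2\log w_i-t_j^2\log w_j,
\]
respectively, have the constant derivative $2(\sigma_j-\sigma_i)$. Take $i=1$ and use $w_1\le1$. Then $w_j\to0$ in forward time whenever $t_j<t_1$. Taking $i=m$ gives $w_j\to0$ in backward time whenever $t_j>t_m$. So $J$ increases along the flow from $J(\bv_-)$ to $J(\bv_+)$, which proves the lemma.

For the theorem, note that on ordered vectors $\phi$ is a countable supremum of functions $c_0+\sum_{i\le\ell}c_i\lambda_i$ with $c_1\ge\dots\ge c_\ell$. Set $c_i=c_\ell$ for $i>\ell$. Each of these functions then becomes a convex function of the $n\times n$ Hermitian matrix $\A$, since the sum of the $k$ largest eigenvalues is convex and the trace is linear. By monotone convergence it suffices to treat finite maxima of them. After convolution with a smooth radial kernel, it suffices to treat a smooth, convex, Lipschitz, unitarily invariant $\Phi(\A)$.

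Consider the oblique reflection $\boldsymbol\Theta=\I-2\ba\bv^\dagger/\theta$. Direct multiplication gives
\begin{gather*}
\boldsymbol\Theta^2=\I,\qquad \boldsymbol\Theta\ba=-\ba,\qquad
\boldsymbol\Theta\Sg\boldsymbol\Theta^\dagger=\Sg,\\
\boldsymbol\Theta\boldsymbol\Theta^\dagger=\I-\tfrac2\theta\big(\ba\bd_1^\dagger+\bd_1\ba^\dagger\big).
\end{gather*}
By the first line, the involution $\X\mapsto\X\boldsymbol\Theta$ preserves Lebesgue measure and $p_1$. By the second, it exchanges $\A$ with
\[
\tilde\A=\A-\tfrac2\theta\X\big(\ba\bd_1^\dagger+\bd_1\ba^\dagger\big)\X^\dagger .
\]
Therefore \eqref{e:D} becomes
\begin{align*}
D_1J&=\frac{\rho\theta}2\int p_1\tr\big[\Phi'(\A)(\A-\tilde\A)\big]\\
&=\frac{\rho\theta}4\int p_1\tr\big[(\Phi'(\A)-\Phi'(\tilde\A))(\A-\tilde\A)\big].
\end{align*}
The last integrand is nonnegative because $\Phi$ is convex. Lemma~\ref{l:flow} completes the proof.

\section{Proof of Theorem \ref{t:max}}
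\label{a:max}
Let $\boldsymbol\Pi=\I-\ah\ah^\dagger$. Let $\mu_j$ and $\bq_j$, for $j\le\min(n,m-1)$, be the nonzero eigenvalues and corresponding unit eigenvectors of $\boldsymbol\Pi\W\boldsymbol\Pi$. Put
\[
\zeta_j=\ah^\dagger\W\bq_j,\qquad Y_j=\Re(\zeta_j\bq_j^\dagger\bb).
\]
For almost every $\X$, the $\mu_j$ are distinct and the $\zeta_j$ are nonzero. For a nondecreasing function $g$, which may itself depend on $\bl$, define
\[
\eta_j(g)=\frac{\ah^\dagger g(\W)\bq_j}{\zeta_j},\qquad
\omega_g=\sum_j\eta_j(g)\,Y_j\tanh(2Y_j).
\]

\begin{lem}
\label{l:sign}
Each $\eta_j(g)$ lies between $0$ and the Lipschitz constant of $g$. In particular, $\omega_g\ge0$. Whenever $h(\bl)\|g(\W)\|p_1$ is integrable,
\[
\int h(\bl)\,p_1\,\Re\big(\ah^\dagger g(\W)\bb\big)=\int h(\bl)\,p_1\,\omega_g .
\]
\end{lem}
\begin{proof}
We have $(\W-\mu_j\I)\bq_j=\zeta_j\ah$ and $\ah\perp\bq_j$. Hence
\[
\eta_j(g)=\frac{\bq_j^\dagger(\W-\mu_j\I)\big(g(\W)-g(\mu_j)\I\big)\bq_j}{\bq_j^\dagger(\W-\mu_j\I)^2\bq_j},
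\]
which gives the bounds. The part of $\bb$ orthogonal to all $\bq_j$ is orthogonal to $\ah$ and lies in the kernel of $\W$. It follows that $\Re(\ah^\dagger g(\W)\bb)=\sum_j\eta_jY_j$ and
\[
\tr(\Sg\W)=\alpha\|\X\ah\|^2+\tr(\Sg\boldsymbol\Pi\W\boldsymbol\Pi)-2\sum_jY_j .
\]

The map $\X\mapsto\X(\I-2\bq_j\bq_j^\dagger)$ fixes $\X\ah$ and changes the sign of one left singular vector of $\X\boldsymbol\Pi$. It preserves Lebesgue measure, since in singular value coordinates the left singular vectors carry Haar measure. It fixes $\bl$, $\boldsymbol\Pi\W\boldsymbol\Pi$, every $\eta_k$, and every $Y_k$ with $k\ne j$, and it sends $Y_j$ to $-Y_j$. On an orbit of these commuting maps, $p_1$ is proportional to $\prod_je^{2Y_j}$. Averaging over the orbit therefore replaces $Y_j$ by $Y_j\tanh(2Y_j)$.
\end{proof}

Take $\Phi(\A)=\phi(\lambda_1)$. Then $\Phi'=\phi'(\lambda_1)\by\by^\dagger$, where $\by$ is the leading unit eigenvector of $\A$. Let $L_k=\sum_jb_j\,\partial/\partial\overline{X}_{kj}$. Since $\bb\perp\ba$,
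\[
L_k(\X\ba)^\dagger=\mathbf{0},\quad L_kp_1=-(\X\bd_2)_k\,p_1,\quad L_k\A=\X\bb\be_k^\dagger .
\]
Integration by parts in \eqref{e:D} gives
\[
D_2J=2\rho\,\Re\int p_1\,(\X\ba)^\dagger\sum_k(L_k\Phi')\be_k .
\]
To justify this step for $n\ge2$, note that $\Phi'$ is $C^1$ off the set $\{\lambda_1=\lambda_2\}$. This set has real codimension $3$, so almost every coordinate line misses it. The derivative of $\Phi'$ is bounded by a polynomial times $1+(\lambda_1-\lambda_2)^{-1}$. This bound is integrable against $p_1$, because the Jacobian of the singular value decomposition contains $(\lambda_1-\lambda_2)^2$. For $n=1$ there is no singularity.

Let $\boldsymbol\Gamma$ be the pseudo-inverse of $\lambda_1\I-\A$. By first-order perturbation, the derivative of $\Phi'$ in a direction $\mathbf{E}$ is
\[
\phi''\,(\by^\dagger\mathbf{E}\by)\by\by^\dagger+\phi'\big(\boldsymbol\Gamma\mathbf{E}\by\by^\dagger+\by\by^\dagger\mathbf{E}\boldsymbol\Gamma\big).
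\]
Hence $\sum_k(L_k\Phi')\be_k=\Sm\X\bb$, where
\[
\Sm=(\phi''+\phi'\tr\boldsymbol\Gamma)\by\by^\dagger+\phi'\boldsymbol\Gamma .
\]
Let $\Pm_j$ be the spectral projector of $\W$ for $\lambda_j$. Using $\lambda_1\tr\boldsymbol\Gamma=n-1+\sum_{j\ge2}\lambda_j/(\lambda_1-\lambda_j)$, we obtain
\begin{gather*}
\X^\dagger\Sm\X=\big(\lambda_1\phi''+(n-1)\phi'\big)\Pm_1+\phi'\mathbf{Q},\\
\mathbf{Q}=\sum_{j=2}^\ell\frac{\lambda_j}{\lambda_1-\lambda_j}(\Pm_1+\Pm_j).
\end{gather*}
We can write $\Pm_1=P(\W)$ and $\mathbf{Q}=Q(\W)$ with nondecreasing functions $P$ and $Q$, interpolated linearly between the eigenvalues. Lemma~\ref{l:sign} now yields
\begin{equation}
\label{e:master}
\frac{D_2J}{2\rho\|\ba\|}=\int p_1\Big[\big(\lambda_1\phi''+(n-1)\phi'\big)\omega_P+\phi'\omega_Q\Big].
\end{equation}
This identity uses no sign condition on $\phi$. Under the hypotheses of the theorem its right side is nonnegative, and Lemma~\ref{l:flow} applies.

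For the converse, put $\Z=\G\T^{1/2}$ and $\tau=\bv^\dagger\T\bv$. Second-order perturbation gives
\begin{equation}
\label{e:pert}
\begin{gathered}
\lambda_1=\rho+2\sqrt\rho\,\Re(\bu^\dagger\Z\bv)+V+O\big(\|\Z\|^3/\sqrt\rho\big),\\
V=\|\Z^\dagger\bu\|^2+\|(\I-\bu\bu^\dagger)\Z\bv\|^2 .
\end{gathered}
\end{equation}
With covariance $\epsilon\T$, it follows that
\begin{multline*}
\E_{\bv}\phi(\lambda_1)=\phi(\rho)+\epsilon\phi'(\rho)\tr(\T)\\
+\epsilon\tau\big[\rho\phi''(\rho)+(n-1)\phi'(\rho)\big]+o(\epsilon).
\end{multline*}
Comparing $\tau=t_1$ with $\tau=t_m$ proves the claim.

\section{Proof of Theorem \ref{t:outage}}
\label{a:outage}
\emph{Small thresholds.} Let $\theta_k=\bv^\dagger\Sg^k\bv$. In the direction $\theta\bd_1$, the derivative of $\theta$ is $-2(\theta_2-\theta_1^2)$, and that of $\ba$ is $\|\ba\|(\bb-(\alpha-\theta)\ah)$. Differentiating \eqref{e:p} gives
\begin{multline*}
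\frac{\theta D_1F}{2\rho}=\int_{\lambda_1\le x}\Big[(\theta_2-\theta_1^2)\,p-(\theta_3-\theta_1\theta_2)\|\X\ah\|^2p_1\Big]\\
+\theta_2\int_{\lambda_1\le x}p_1\,\Re(\ah^\dagger\W\bb).
\end{multline*}
The last integral is nonnegative by Lemma~\ref{l:sign}. Moreover,
\begin{align*}
\theta_3-\theta_1\theta_2&=\sum_{i<j}w_iw_j(\sigma_i-\sigma_j)^2(\sigma_i+\sigma_j)\\
&\le\frac2{t_m}(\theta_2-\theta_1^2).
\end{align*}
On $\{\lambda_1\le x\}$, the bounds \eqref{e:B} and $\|\ba\|\ge1/t_1$ give
\[
\|\X\ah\|^2\,p_1/p\le\min\big\{x/n,\ t_1\sqrt{x/\rho}\big\}.
\]
Under \eqref{e:low} this is at most $t_m/2$. So $D_1F\ge0$, and Lemma~\ref{l:flow} gives \eqref{e:order}.

\emph{Large thresholds.} Write $\X=\sqrt x\,\hat\X$ with $\hat\X$ in the compact set $\mathcal{S}=\{\|\hat\X\|=1\}$. Lebesgue measure becomes $x^{mn-1}\dd x\dd\nu(\hat\X)$, where $\nu$ is finite and has full support. Along each ray, $x\partial_xp_1=-\Lambda p_1$, where
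\[
\Lambda=\tr(\Sg\W)-\frac{sB''(s)}{B'(s)},\qquad s=\rho\|\X\ba\|^2 .
\]
The product $\eta_j(P)Y_j$ is constant along a ray, and $Y_j$ is proportional to $x$. Since $0\le y\tanh'(y)/\tanh(y)\le1$, we have $x\partial_x\omega_P=\vartheta\,\omega_P$ for some $\vartheta=\vartheta(\X)\in[0,1]$.

Apply \eqref{e:master} with $\phi'$ smooth and compactly supported in $(0,\infty)$. Then $D_2J=-\int_0^\infty\phi'(x)D_2F(x;\bv)\dd x$. Integrating the $\phi''$ term by parts in $x$ and comparing the continuous coefficients of $\phi'$, we find
\begin{multline}
\label{e:DF}
-D_2F(x;\bv)=2\rho\|\ba\|\,x^{mn-1}\\
\times\int_{\mathcal{S}}p_1\big[(\Lambda-mn+n-1-\vartheta)\,\omega_P+\omega_Q\big]\dd\nu,
\end{multline}
where the integrand is evaluated at $\sqrt x\,\hat\X$.

Let $L=\sqrt{\tr(\Sg\W)}\ge\sqrt{x/t_1}$. By Cauchy--Schwarz, $\|\X\ba\|\le L\sqrt\theta\le L/\sqrt{t_m}$. So \eqref{e:B} gives $\Lambda\ge L(L-\sqrt{\rho/t_m})$, which is at least $mn-n+2$ under \eqref{e:high}. Hence $D_2F\le0$, and Lemma~\ref{l:flow} applies to $-F$.

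\section{Proof of Theorem \ref{t:phase}}
\label{a:phase}
Put $\xi=x/\rho$. For large $\rho$, Theorem~\ref{t:outage} covers all $\xi$ outside the interval $[t_m^2/(4t_1^2),\,4t_1/t_m]$. We divide that interval into three parts.

\emph{Step 1: $\xi$ bounded away from $1$.} We claim that for all large $\rho$, uniformly in $\xi$ and $\bv$, the derivative $D_2F$ has the sign of $1-\xi$ whenever $\bb\ne\mathbf{0}$. Since $D_2F=0$ when $\bb=\mathbf{0}$, Lemma~\ref{l:flow} then gives the required orderings. By compactness, it suffices to prove the claim along a sequence with $\rho\to\infty$ on which $\xi$, $\bv$ and $\bb/\|\bb\|$ converge.

Use the real inner product $\langle\M,\M'\rangle=\Re\tr(\M\Sg\M'^\dagger)$, with norm $|\cdot|$. For the limiting $\xi$ and $\bv$, put $\M=\sqrt\xi\,\hat\X$ and
\[
\mathcal{E}=|\M|^2-2\|\M\ba\|+\theta=\min_{\|\bu\|=1}|\M-\bu\bv^\dagger|^2 .
\]
Uniformly on $\mathcal{S}$, the limit after \eqref{e:B} gives
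\[
p_1=e^{-\rho(\mathcal{E}+o(1))},\qquad \Lambda/\rho\to\Lambda_0=|\M|^2-\|\M\ba\| .
\]

Let $\M$ minimize $\mathcal{E}$, and let $\bu$ be optimal for it. Then $\Lambda_0=\langle\M,\M-\bu\bv^\dagger\rangle$, and $\M$ is a nearest point to $\bu\bv^\dagger$ on the boundary of the convex body $\mathcal{B}=\{\|\cdot\|^2\le\xi\}$. If $\xi>1$, then $\bu\bv^\dagger$ is interior to $\mathcal{B}$, and $\M-\bu\bv^\dagger$ is an outer normal at $\M$. If $\xi<1$, it is exterior, and $\bu\bv^\dagger-\M$ is an outer normal. The origin is interior to $\mathcal{B}$, so an outer normal at $\M$ has positive inner product with $\M$. Thus $\Lambda_0$ has the sign of $\xi-1$ at every minimizer. On a neighborhood $\mathcal{U}\subset\mathcal{S}$ of the minimizers, $\Lambda$ has this sign and $|\Lambda|\ge c\rho$.

We next show that only $\mathcal{U}$ matters in \eqref{e:DF}. The bounds $|\eta_j(g)Y_j|\le\|g(\W)\|\|\bb\|$ and $|Y_j|\le x\|\bb\|$ show that $(\omega_P+\omega_Q)/\|\bb\|^2$ is at most $C\rho(1+\|\mathbf{Q}\|)$. Here $\|\mathbf{Q}\|$ is a fixed $\nu$-integrable function. In the other direction, $(\W-\mu_j\I)\bq_j=\zeta_j\ah$ gives
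\begin{equation}
\label{e:eta}
\eta_j(P)=\frac{\ah^\dagger\Pm_1\ah}{\lambda_1-\mu_j}.
\end{equation}
For $x\ge1$, the ratio $\omega_P/\|\bb\|^2$ is at least the value of $c\sum_j\eta_j(P)Y_j^2/\|\bb\|^2$ at $\hat\X$. Along the sequence, this value converges almost everywhere to a positive limit. By Fatou's lemma, its integral over any nonempty open set stays bounded away from zero. Choose such a set in $\mathcal{U}$ on which $\mathcal{E}$ is close to its minimum. It follows that the contribution of $\mathcal{S}\setminus\mathcal{U}$ to the integral in \eqref{e:DF} is exponentially small relative to $\int_{\mathcal{U}}p_1\omega_P\dd\nu$.

For $\xi>1$ the claim follows, because $\omega_Q\ge0$. For $\xi<1$, a minimizer $\M$ is the unique projection of $\bu\bv^\dagger$ onto $\mathcal{B}$. The matrix $\bu\bu^\dagger\M$ lies in $\mathcal{B}$ and is at least as close, so $\M$ has rank $1$. Also $\M\ba\ne\mathbf{0}$, since $\Lambda_0<0$. After shrinking $\mathcal{U}$, we thus have $\lambda_2\le\lambda_1/2$ and $\ah^\dagger\Pm_1\ah\ge c$ on it. Lemma~\ref{l:sign} and \eqref{e:eta} give $\eta_j(Q)\le C/\lambda_1$ and $\eta_j(P)\ge c/\lambda_1$. Hence $\omega_Q\le C\omega_P$ on $\mathcal{U}$, and the term $\Lambda\le-c\rho$ decides the sign.

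\emph{Step 2: $\xi$ near $1$ and $|x-\rho|\ge C_0$.} Choose one unit eigenvector for each distinct eigenvalue of $\T$. We may take $\bv$ in their real span, with weights $w_i=v_i^2$ ranging over a simplex. The functions below are even in each $v_i$. Since $\partial_{w_i}=(2v_i)^{-1}\partial_{v_i}$, bounds with two derivatives in $\bv$ give bounds with one derivative in $w$, up to the boundary of the simplex.

Fix $\bu$, and put $\epsilon=\rho^{-1/2}$, $y=\sqrt\xi-1$ and $\tau=\bv^\dagger\T\bv$. Then $F=\Pr(N(\epsilon\G)\le1+y)$, where $N(\mathbf{Y})=\|\bu\bv^\dagger+\mathbf{Y}\T^{1/2}\|$. The function $N$ is smooth near $\mathbf{0}$, where its gradient has Frobenius norm $\sqrt\tau$. For small $|y|$, the level set $\{N=1+y\}$ therefore has a unique, nondegenerate point of least Frobenius norm. That norm, taken with the sign of $y$, is a smooth function
\[
r(y,\bv)=y/\sqrt\tau+O(y^2).
\]
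Following the signed-root method \cite{lr}, regard $F$ as a function $\tilde F(r,\bv)$.

We use Laplace's method \cite[Ch.~IX]{wong} in the following form. Suppose that a phase $f$ and a compactly supported amplitude $a$ on $\mathbb{R}^d$ depend smoothly on parameters, and that $f$ has a unique, nondegenerate minimum. Then $\epsilon^{-d}\int_{\mathbb{R}^d}a\,e^{-(f-\min f)/\epsilon^2}$ equals a smooth function of the parameters plus $O(\epsilon^2)$. By the Morse lemma with parameters, this holds locally uniformly with any fixed number of parameter derivatives.

Applied on the level sets, it gives $r_0>0$ and a smooth $A>0$ such that
\begin{equation}
\label{e:laplace}
\partial_r\tilde F=\frac{e^{-r^2/\epsilon^2}}{\sqrt\pi\,\epsilon}\big[A(r,\bv)+O(\epsilon^2)\big],\qquad|r|\le r_0,
\end{equation}
with two derivatives in $\bv$. The rest of each level set, including the points where $N$ is not smooth, is exponentially negligible. Indeed, in the polar coordinates of Appendix~\ref{a:outage} the domain $\mathcal{S}$ is fixed, so derivatives act on smooth factors and cost only powers of $1/\epsilon$. For the same reason, the tails $\tilde F(-r_0,\bv)$ and $1-\tilde F(r_0,\bv)$ are $O(\epsilon^{-C}e^{-r_0^2/\epsilon^2})$ with two derivatives. Since the total mass is $1$, it follows that $A(0,\bv)=1$.

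Let $\partial=\partial_{w_i}-\partial_{w_j}$, where $t_i>t_j$. Then $\partial A=O(|r|)$. For $|r|\le r_0/2$, integrating \eqref{e:laplace} from the nearer tail gives $\partial\tilde F=O(\epsilon e^{-r^2/\epsilon^2})$ at fixed $r$. At fixed $x$, the chain rule gives
\[
\partial F=\frac{Ae^{-r^2/\epsilon^2}}{\sqrt\pi\,\epsilon}\Big[-\frac{(t_i-t_j)\,y}{2\tau^{3/2}}+O(y^2+\epsilon^2)\Big].
\]
Thus $\partial F$ has the sign of $-y$ for $C\epsilon^2\le|y|\le c$. Since $x-\rho=(2y+y^2)/\epsilon^2$, this and Step~1 prove the first assertion.

\emph{Step 3: $x=\rho+\kappa$ with $|\kappa|\le C_0$.} Now $r=\kappa\epsilon^2/(2\sqrt\tau)+O(\epsilon^4)$. Integrating \eqref{e:laplace} shows that $2\sqrt{\pi\rho}\,(F-\frac12)$ converges in $C^1$, as a function of $(\kappa,w)$, to
\[
\Psi=\kappa/\sqrt\tau-\partial_rA(0,\bv).
\]
To identify $\Psi$, use \eqref{e:pert} and condition on the Gaussian part of $\Z$ that is independent of $U=\Re(\bu^\dagger\Z\bv)$. The variable $U$ has density $1/\sqrt{\pi\tau}$ at zero, and
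\[
\E[V\mid U=0]=\tr(\T)-\frac{\bv^\dagger\T^2\bv}{2\tau}+(n-1)\tau .
\]
Hence $\Psi=(\kappa-\E[V\mid U=0])/\sqrt\tau$. Since $\bv^\dagger\T^2\bv\ge\tau^2$,
\[
\Psi\ge\psi(\tau):=\frac{\kappa-\tr(\T)}{\sqrt\tau}-\big(n-\tfrac32\big)\sqrt\tau,
\]
with equality at the vertices of the simplex.

Let $n\ge2$. The sign of $\psi'$ is that of $\tr(\T)-\kappa-(n-\frac32)\tau$, which strictly decreases in $\tau$. So the minimum of $\psi$ on $[t_m,t_1]$ is attained only at endpoints, with strictly positive inward derivative. Consequently $\Psi$ is minimized only at $\bv_-$ or $\bv_+$, and all its inward derivatives at a minimizing vertex are strictly positive.

For large $\rho$, every minimizer of $F$ is then one of these two vertices. Otherwise, along a subsequence, other minimizers would converge to a minimizing vertex of $\Psi$. By $C^1$ convergence, moving them toward that vertex would decrease $F$, a contradiction.

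Finally, $2\sqrt{\pi\rho}\,[F(x;\bv_+)-F(x;\bv_-)]$ converges in $C^1$ to $\psi(t_1)-\psi(t_m)$. This is an affine function of $\kappa$ with negative slope, which vanishes at $\kappa=\tr(\T)-(n-\frac32)\sqrt{t_1t_m}$. Enlarge $C_0$ so that this point is interior to the window. For large $\rho$ the difference has exactly one zero in the window, and this zero satisfies \eqref{e:xc}.

\section{Proof of Theorem \ref{t:mi}}
\label{a:mi}
Replacing $\Hm$ by $\Hm^\dagger$ exchanges the two ends, so it suffices to treat $\bv$. Absorb $\bar\gamma/m$ into $\Hm$ and diagonalize $\T$. The columns $\mathbf{h}_k$ are then independent. To move weight between columns $i$ and $j$, condition on the others and put $\mathbf{N}=\I+\sum_{k\ne i,j}\mathbf{h}_k\mathbf{h}_k^\dagger$. Then
\[
\log\det(\I+\Hm\Hm^\dagger)=\log\det\mathbf{N}+\log\det(\I+\X^\dagger\X),
\]
where $\X=\mathbf{N}^{-1/2}[\mathbf{h}_i,\mathbf{h}_j]$ again has a nonzero rank-$1$ mean and a Kronecker covariance.

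We may therefore assume that $m=2$, that $\T=\mathrm{diag}(t_1,t_2)$ with $t_1>t_2$, and that $\bv$ has positive entries. After a unitary transformation on the left, the rows $\mathbf{x}_k$ of $\X$ are independent, with means $c_k\bv^\dagger$ and covariances $r_k\T$. Here $r_k>0$ and $c_k\ge0$, and some $c_k$ is positive. The direction $\bd_1$ moves weight from $t_2$ to $t_1$. So we must show that
\[
D_1\mathcal{I}=2\sum_kc_k\,\Re\,\E\big[\mathbf{x}_k(\I+\X^\dagger\X)^{-1}\bd_1\big]<0 .
\]

Let $\beta=\|\bd_1\|>0$, $\Lm=[\ba/\theta,\ \bd_1/\beta]$ and $\mathbf{f}=(-\beta,1)^T$. Then $\Lm^\dagger\T\Lm$ is diagonal, and
\[
\bv^\dagger\Lm=\be_1^\dagger,\quad\Lm^\dagger\bd_1=\beta\mathbf{f},\quad\Lm^\dagger\Lm=\be_1\be_1^\dagger+\mathbf{f}\mathbf{f}^\dagger .
\]
Thus $\bz_k=\mathbf{x}_k\Lm$ has mean $c_k\be_1^\dagger$ and a diagonal covariance $\mathbf{D}_k\succ\mathbf{0}$. Fix $k$ with $c_k>0$, and put $\Sm_s=\Lm^\dagger\Lm+\sum_{l\ne k}\bz_l^\dagger\bz_l+s\mathbf{D}_k$. The rank-$1$ update formula gives
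\[
\mathbf{x}_k(\I+\X^\dagger\X)^{-1}\bd_1=\frac{\beta\,\bz_k\Sm_0^{-1}\mathbf{f}}{1+\bz_k\Sm_0^{-1}\bz_k^\dagger}.
\]
Use $(1+q)^{-1}=\int_0^\infty e^{-s(1+q)}\dd s$ and integrate over the Gaussian row $\bz_k$. The expectation of the right side, given the other rows, is
\begin{equation}
\label{e:row}
\beta c_k\int_0^\infty\frac{\det\Sm_0}{\det\Sm_s}\,e^{-s-sc_k^2\be_1^\dagger\Sm_s^{-1}\be_1}\,\be_1^\dagger\Sm_s^{-1}\mathbf{f}\dd s .
\end{equation}

For $s>0$, write
\[
\Sm_s-\mathbf{f}\mathbf{f}^\dagger=\begin{pmatrix}d_1&\zeta\\\bar\zeta&d_2\end{pmatrix}\succ\mathbf{0}.
\]
The second entries of the rows $\bz_l$ are centered, circularly symmetric, and independent of the first entries. So the phase of $\zeta$ is uniform given $d_1$, $d_2$ and $|\zeta|$. With $Y=\Re\zeta$,
\begin{align}
\det\Sm_s&=\Delta_s+2\beta Y\nonumber\\
&=d_2\Big|\beta+\frac\zeta{d_2}\Big|^2+(1+d_2)\Big(d_1-\frac{|\zeta|^2}{d_2}\Big),\label{e:det}
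\end{align}
where $\Delta_s=d_1(1+d_2)+\beta^2d_2-|\zeta|^2$ is increasing in $s$. The real part of the integrand in \eqref{e:row} equals $-e^{-s}\chi(Y)h(Y)$, where
\begin{align*}
\chi(Y)&=\frac{\Delta_0+2\beta Y}{\Delta_s+2\beta Y}\exp\Big(-\frac{sc_k^2(1+d_2)}{\Delta_s+2\beta Y}\Big),\\
h(Y)&=\frac{\beta d_2+Y}{\Delta_s+2\beta Y}=\frac12\,\partial_\beta\log\det\Sm_s .
\end{align*}
The derivative is taken at fixed $d_1,d_2,\zeta$.

By \eqref{e:det}, the phase average of $\log\det\Sm_s$ is the mean, over the circle $|z|=\beta$, of a function $\log(d_2|z+z_0|^2+c)$ with $c>0$. This function has positive Laplacian, so its circular mean has positive derivative in $\beta$. Hence $h$ has positive phase average.

On $[-|\zeta|,|\zeta|]$, the function $\chi$ is positive and nondecreasing. Put $Y_0=\max\{-\beta d_2,-|\zeta|\}$. Then $h\le0$ to the left of $Y_0$ and $h\ge0$ to its right, so $\chi(Y)h(Y)\ge\chi(Y_0)h(Y)$ throughout. The phase average of $\chi h$ is therefore positive. The real part of \eqref{e:row} thus has negative expectation for every $k$ with $c_k>0$, and $D_1\mathcal{I}<0$.

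\end{document}
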